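# Real expander codes with few short cycles are far from Euclidean, whatever their coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*— Expander codes over the reals with checks of weight $s$ give subspaces of $\mathbb R^N$ of dimension $\Omega(N)$ and distortion $N^{O(1/\log s)}$. Guruswami, Lee and Wigderson asked whether sparse checks can give constant distortion. Random sign matrices are known to fail, but this left open whether well-chosen real coefficients do better.**

**We show that they do not on any factor graph with few short cycles. At every positive rate, and for arbitrary real local codes, some codeword has an $\ell_2$ tail that is exponentially small in the girth. So on a random graph, or a regular graph of girth $\Omega(\log N/\log s)$, every choice of coefficients has distortion at least $cN^{c/\log s}$, where $c>0$ depends only on the rate and the girth constant. This matches the known upper bound on high-girth Ramanujan graphs. It also follows that a linear-size linear circuit for the Walsh–Hadamard transform, of any depth and with unbounded real coefficients, must contain linearly many disjoint cycles of bounded length. The question for graphs with many short cycles remains open.**

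## I. Introduction

The *distortion* of a subspace $X\subseteq\mathbb R^N$ is
$$\Delta(X)=\max_{0\ne x\in X}\frac{\sqrt N\,\|x\|_2}{\|x\|_1}.$$
A random subspace of proportional dimension has $\Delta(X)=O(1)$, so it is a nearly Euclidean section of the $\ell_1$ ball [6], [14].

Distortion also governs compressed sensing [15]. Suppose that some decoder, given $Ax$, always returns a vector $x^\#$ with
$$\|x-x^\#\|_2\le \frac{K}{\sqrt k}\min_{\|y\|_0\le k}\|x-y\|_1 . \tag{1}$$
Such a decoder maps $0$ to $0$. Applying (1) to the vectors of $\ker A$ therefore gives
$$K\ge \Delta(\ker A)\sqrt{k/N}. \tag{2}$$

Over finite fields, sparse parity checks define codes of linear dimension and distance [19], [20]. Carrying these constructions over to the reals has been a main route to Euclidean sections that use little or no randomness [8], [9], [13]. Guruswami, Lee and Wigderson [9], [10] placed a well-spread local code at each vertex of a $d$-regular expander and obtained distortion $N^{O(1/\log d)}$. This is $2^{O(1/\delta)}$ for $d=N^\delta$, but polynomial in $N$ for bounded $d$. They raised the following question, which we give in the form of [11, Question 1].

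*Is there a matrix with rows of bounded, or even polylogarithmic, weight whose kernel has dimension $\Omega(N)$ and distortion $O(1)$?*

An example of Alon [9, Theorem 8] shows the limits of expander-based analysis on a specially built graph. The closest result to ours is due to Guruswami, Manohar and Mosheiff [11]. They proved that a random biregular matrix with random signs and row weight $s$ has a kernel of distortion $N^{\Omega(1/\log s)}$. They construct a vector on a tree that almost satisfies the checks, and use a sharp bound on the least singular value to move it into the kernel. Their later lower bounds [12] concern restricted isometry, which is a property of the matrix and not only of its kernel.

A code designer has much more freedom than this. The coefficients may depend on the whole graph and may have wildly different sizes. There is then no bound on the least singular value, and an approximate solution need not be near an exact one. For instance, the vector $(0,1)$ almost satisfies the checks $x_1=0$ and $x_1+\zeta x_2=0$ when $\zeta$ is small, although their only solution is $0$.

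In this work we show that this freedom is of no use when the graph has few short cycles. Our main theorem finds an exact codeword concentrated near a single coordinate. Its bounds depend only on the rate and the girth, and not on the degrees or the coefficients. It has three consequences.

- On random graphs and on graphs of logarithmic girth, the answer to the question is negative for all real coefficients, at every fixed positive rate. Constant distortion requires check weight $N^{\Omega(1)}$ there. By (2), the same is true of guarantee (1) with $k=\Omega(N)$ and $K=O(1)$, for any decoder.
- The bound $N^{O(1/\log d)}$ of [9], [10] is optimal on high-girth Ramanujan graphs, over all choices of local codes.
- Linear circuits of unbounded girth for the Walsh–Hadamard transform have superlinear size, with no restriction on depth or coefficients.

We also show that the bound of [9], [10] is tight on *every* expander allowed there, when the local code is random and of high rate.

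We do not settle the question for all graphs. As Section IV explains, a negative answer for all graphs and all real coefficients would imply a superlinear lower bound for unrestricted linear circuits.

The proof rescales the coordinates so that every tree of checks becomes well conditioned, while a constant fraction of the coordinates are rescaled by only a bounded factor. The use of scaling to tame arbitrary coefficients comes from Forster [7] and from rank bounds for design matrices [3]. Our scaling solves a modified form of the Gaussian belief propagation equations [23]. Related recursions determine the rank of sparse random graphs [4]. The last step approximates a projection by a polynomial, as in [5], [17]. The new ingredients are Lemmas 6 and 7.

## II. Distortion of expander codes

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

*Definition 1:* A *factor graph* $F$ is a bipartite graph between the coordinates $[N]$ and a set $U$ of checks. Write $E(u)$ for the neighbors of a check $u$. The *check weight* is $\max_u|E(u)|$. A *code on $F$* is a subspace
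$$X=\{x\in\mathbb R^N : x_{E(u)}\in L_u\text{ for all }u\in U\},$$
where the local codes $L_u\subseteq\mathbb R^{E(u)}$ are arbitrary subspaces.

The kernel of a sparse matrix is the case of one row per check. The subspace $T(G,L)$ of [10] is the case in which $F$ is the edge-vertex incidence graph of a $d$-regular graph $G$ and every $L_u$ is a copy of $L\subseteq\mathbb R^d$.

*Definition 2:* A vector $x$ is *$\tau$-concentrated* on $I\subseteq[N]$ if $x\neq0$ and $\|x_{[N]\setminus I}\|\le\tau\|x\|$.

If $X$ contains such a vector, Cauchy–Schwarz on $I$ and on its complement gives
$$\Delta(X)\ge\Big(\sqrt{|I|/N}+\tau\Big)^{-1}. \tag{3}$$

*Theorem 1 (Main):* For each $0<R<1$ there is $\theta(R)<1$ with the following property. Let $F$ have no cycle of length at most $4r+2$, and let $X$ be a code on $F$ with $\dim X\ge RN$. Then some $x\in X$ is $128R^{-2}\theta(R)^r$-concentrated on the coordinates within distance $2r$ of a single coordinate. For absolute constants $c_0,C_0>0$,
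$$\theta(R)\le 1-c_0R^{3/2}\qquad\text{and}\qquad \theta(R)\le C_0\sqrt{1-R}. \tag{4}$$

The proof is in Section III. A few short cycles, or a few coordinates of high degree, do not affect the conclusion.

*Corollary 2:* Let $X$ be a code on $F$ with check weight at most $s$ and $\dim X\ge RN$. Suppose that some set of at most $RN/4$ coordinates meets every cycle of length at most $4r+2$. Then some $x\in X$ is $512R^{-2}\vartheta^r$-concentrated on at most $(4s^2/R)^r$ coordinates, where $\vartheta=\theta(R/(2-R))$.

*Proof:* Choose a basis of $X^\perp$ from among the local constraints and discard the other constraints. At most $N$ checks remain, so at most $RN/4$ coordinates have degree above $4s/R$. Set these coordinates to zero, together with the set that meets the short cycles.

What remains is a code of length at least $(1-R/2)N$ and codimension at most $(1-R)N$. Its rate is at least $R/(2-R)\ge R/2$, and its graph has no cycle of length at most $4r+2$. Each coordinate has at most $4s^2/R$ coordinates within distance 2. Now apply Theorem 1. ∎

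*Corollary 3:* Fix $0<R<1$ and $\alpha>0$. There is $c>0$ such that the following hold.

(a) Choose the supports of $m\le(1-R)N$ rows independently and uniformly among the $s$-subsets of $[N]$, where $s\ge2$. With probability $1-O_R(N^{-1/4})$, *every* real matrix $A$ with these supports satisfies $\Delta(\ker A)\ge cN^{c/\log s}$.

(b) Let $G$ be a $d$-regular graph with $d\ge2$, $n$ vertices, $N$ edges and girth at least $\alpha\log n/\log d$. Every code of dimension at least $RN$ on its incidence graph has distortion at least $cN^{c/\log d}$.

*Proof:* In (b), write $s=d$. We may assume that $\log N/\log s$ is large, since otherwise the claims follow from $\Delta\ge1$ by decreasing $c$.

For (a), let $r=\lfloor \log N/(8\log(2s/R))\rfloor\ge1$. A row contains two given coordinates with probability at most $(s/N)^2$. So the expected number of cycles of length $2\ell$ is at most $(mN)^\ell(s/N)^{2\ell}\le s^{2\ell}$. Summing over $\ell\le 2r+1$ gives at most $2s^{6r}\le2N^{3/4}$. By Markov's inequality, with the stated probability there are at most $RN/4$ such cycles. Since $(4s^2/R)^r\le N^{1/4}$, Corollary 2 and (3) give the claim.

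For (b), the incidence graph has twice the girth of $G$, and $N\le n^2$. So we can choose $r=\Omega_{R,\alpha}(\log N/\log d)$ with no cycle of length at most $4r+2$ and with $(4d^2/R)^r\le\sqrt N$. Conclude in the same way. ∎

The nonbipartite Ramanujan graphs of [16] satisfy (b) with $\alpha=2/3$. For large $d$ they carry codes of rate $1/2$ and distortion $N^{O(1/\log d)}$ [10, Theorem 1]. Thus (b) is tight up to the value of $c$.

The construction in [10] does not assume large girth. It uses an $(n,d,\lambda)$-expander, that is, a simple $d$-regular graph on $n$ vertices whose nontrivial eigenvalues are at most $\lambda$ in absolute value. The next theorem replaces girth by a condition on the local code.

*Theorem 4:* Let $G$ be an $(n,d,\lambda)$-expander with $d\ge2$ and $N$ edges, and let $L\subseteq\mathbb R^d$ have dimension at least $3d/4$. Suppose that each $y\in L^\perp$ has at most a quarter of its squared norm on any set of at most $\lambda+1$ coordinates. Then $\Delta(T(G,L))\ge cN^{c/\log d}$ for an absolute constant $c>0$.

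Suppose $\lambda\le d^{0.9}$ and $L$ is the kernel of a random $\eta d\times d$ sign matrix, for a small enough constant $\eta$. Then the hypothesis holds with probability tending to 1 as $d\to\infty$. Indeed, by [22, Theorem 5.39] and a union bound, this matrix has least singular value at least $\sqrt d/2$, and any $\lambda+1$ of its columns have operator norm at most $\sqrt d/4$. So for such $\eta$, the exponential dependence on $1/\delta$ in [10, Corollary 2] cannot be removed by a better analysis.

## III. Finding a concentrated codeword

### A. From local to global

Let $Y_u$, $u\in U$, be subspaces of a Euclidean space. Call $u$ and $v$ *adjacent* if $Y_u$ and $Y_v$ are not orthogonal. For $0<\gamma<\Gamma$, call $S\subseteq U$ *$(\gamma,\Gamma)$-independent* if
$$\gamma\sum_{u\in S}\|z_u\|^2\le\Big\|\sum_{u\in S}z_u\Big\|^2\le\Gamma\sum_{u\in S}\|z_u\|^2\qquad\text{for all } z_u\in Y_u .$$
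Let $M$ be the sum of the orthogonal projections onto the $Y_u$. Let $P$ be the orthogonal projection onto $\ker M=(\sum_uY_u)^\perp$.

*Lemma 5:* Suppose that for each $u$, the set of indices within $r$ adjacency steps of $u$ is $(\gamma,\Gamma)$-independent. Put
$$\theta=\frac{\sqrt\Gamma-\sqrt\gamma}{\sqrt\Gamma+\sqrt\gamma}. \tag{5}$$
Then there is a polynomial $p$ of degree $r$ with $p(0)=1$ such that, in the Frobenius norm,
$$\|p(M)-P\|_{\mathrm F}^2\le4\theta^{2r}\sum_u\dim Y_u .$$

*Proof:* Let $p$ be the Chebyshev polynomial of degree $r$ for the interval $[\gamma,\Gamma]$, normalized by $p(0)=1$. Then $|p|\le2\theta^r$ on that interval.

Let $J:\bigoplus_uY_u\to\sum_uY_u$ be the summation map, with the orthogonal direct sum as its domain. Then $M=JJ^{\mathsf T}$ has the same nonzero eigenvalues as $M'=J^{\mathsf T}J$. Since $p(M)-P$ vanishes on $\ker M$,
$$\|p(M)-P\|_{\mathrm F}^2\le\|p(M')\|_{\mathrm F}^2 .$$

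Take a unit vector $z\in Y_u$, and let $S$ be the set of indices within $r$ steps of $u$. An off-diagonal block of $M'$ vanishes unless its two indices are adjacent. Hence $p(M')z=p(M'_S)z$, where $M'_S$ is the principal submatrix on $S$. The spectrum of $M'_S$ lies in $[\gamma,\Gamma]$, so $\|p(M')z\|\le2\theta^r$. Sum the squares over orthonormal bases of the $Y_u$. ∎

The lemma does not assume that the whole system is well conditioned. Tiny singular values may exist, but it shows that there are few of them.

### B. Choosing the weights

Let $X$ be as in Theorem 1. Keep only a basis of $X^\perp$ from among the local constraints. Check $u$ then has the form
$$\sum_{i\in E(u)}a_{ui}x_i=0,\qquad a_{ui}\in\mathbb R^{m_u},$$
and $m:=\sum_um_u\le(1-R)N$. Delete the checks with $m_u=0$ and the edges with $a_{ui}=0$. This creates no cycles and shortens no distances.

Define $\rho>1$ by
$$\rho^2(1-R)=1-R/2 .$$
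Then $\rho^{-2}\le1-R/2$, so
$$1-1/\rho\ge R/4. \tag{6}$$

Fix $\xi>0$, which will tend to zero at the end. Given numbers $w_{ui}\ge0$ on the edges of $F$, put
$$W_i=\sum_{u:\,i\in E(u)}w_{ui},\qquad \mu_i=1+(\rho-1)W_i,\qquad c_{ui}=\mu_i+W_i-w_{ui}.$$
The following inequalities are immediate:
$$W_i\le\frac{\mu_i}{\rho-1},\qquad \mu_i\le c_{ui}\le 1+\rho W_i\le\frac{\rho}{\rho-1}\,\mu_i. \tag{7}$$

Informally, $w_{ui}$ is the price that check $u$ charges for repairing a unit change in $x_i$. The check makes the repair by changing its other coordinates $j$, at prices $c_{uj}$, and it marks up its cost by the factor $\rho$. The next lemma says that a constant fraction of the coordinates remain cheap despite the markups.

*Lemma 6:* There are weights $w_{ui}>0$ with the following two properties.

(a) For every edge $(u,i)$ and every $y\in\mathbb R^{m_u}$,
$$\frac{\langle a_{ui},y\rangle^2}{w_{ui}}\le\frac1\rho\Big(\xi\|y\|^2+\sum_{j\in E(u)\setminus\{i\}}\frac{\langle a_{uj},y\rangle^2}{c_{uj}}\Big).$$

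(b) At least $RN/4$ coordinates satisfy $\mu_i\le4/R$.

*Proof:* Define the positive definite matrices
$$H_u=\xi I+\sum_{j\in E(u)}\frac{a_{uj}a_{uj}^{\mathsf T}}{c_{uj}},\qquad H_{ui}=H_u-\frac{a_{ui}a_{ui}^{\mathsf T}}{c_{ui}} .$$
The map $w\mapsto(\rho\,a_{ui}^{\mathsf T}H_{ui}^{-1}a_{ui})_{u,i}$ is continuous. Since $H_{ui}\succeq\xi I$, it sends the box $\prod_{u,i}[0,\rho\|a_{ui}\|^2/\xi]$ into itself. By Brouwer's theorem it has a fixed point:
$$w_{ui}=\rho\,a_{ui}^{\mathsf T}H_{ui}^{-1}a_{ui}>0 .$$
Part (a) is the inequality $\langle a,y\rangle^2\le(a^{\mathsf T}H^{-1}a)(y^{\mathsf T}Hy)$ with $H=H_{ui}$.

For (b), the Sherman–Morrison formula gives
$$\frac{a_{ui}^{\mathsf T}H_u^{-1}a_{ui}}{c_{ui}}=\frac{w_{ui}/\rho}{c_{ui}+w_{ui}/\rho}\ge\frac{w_{ui}}{\rho(1+\rho W_i)},$$
because $c_{ui}+w_{ui}=1+\rho W_i$. Summed over $i\in E(u)$, the left side equals $\operatorname{tr}\big(H_u^{-1}(H_u-\xi I)\big)\le m_u$. Summing over $u$ as well, we get
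$$\sum_i\frac{\rho W_i}{1+\rho W_i}\le\rho^2m\le(1-R/2)N .$$
Equivalently, $\sum_i(1+\rho W_i)^{-1}\ge RN/2$. Each term is at most 1, and the terms below $R/4$ contribute at most $RN/4$. So at least $RN/4$ coordinates have $\mu_i\le1+\rho W_i\le4/R$. ∎

### C. Trees of checks are well conditioned

We rescale coordinate $i$ by $\sqrt{\mu_i}$ and give each constraint a private slack coordinate. The ambient space becomes $\mathbb R^N\oplus\bigoplus_u\mathbb R^{m_u}$.

For $y\in\mathbb R^{m_u}$, let $B_uy$ be the vector with entry $\langle a_{ui},y\rangle/\sqrt{\mu_i}$ at each $i\in E(u)$, with $\sqrt\xi\,y$ in the slack block of $u$, and with zeros elsewhere. Let $Y_u$ be the range of $B_u$. Then $\dim Y_u=m_u$, and adjacent checks share a coordinate. Put
$$\gamma=\frac{(\rho-1)^2}{\rho^2+1},\qquad \Gamma=\Big(1+\frac1{\sqrt{\rho(\rho-1)}}\Big)^2. \tag{8}$$

*Lemma 7:* Let $S$ be a set of checks whose incident edges form a forest. Then $S$ is $(\gamma,\Gamma)$-independent. Moreover, every $z\in\sum_{u\in S}Y_u$ satisfies $z_i^2\le\|z\|^2/\rho$ for all $i\in[N]$.

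*Proof:* Write $z=\sum_{u\in S}B_uy_u$, $b_{ui}=\langle a_{ui},y_u\rangle$ and $t_i=\sum_{u}b_{ui}$, where this sum runs over the neighbors of $i$ in $S$. Then $z_i=t_i/\sqrt{\mu_i}$, and
$$\|z\|^2=\xi\sum_{u\in S}\|y_u\|^2+\sum_i\frac{t_i^2}{\mu_i}.$$

Root each tree of the forest at an arbitrary coordinate. Every check $u\in S$ then has a parent coordinate $i(u)$. Define
$$D_u=\xi\|y_u\|^2+\sum_{j\text{ child of }u}\frac{b_{uj}^2}{c_{uj}},\qquad q_u=\frac{b_{u,i(u)}^2}{w_{u,i(u)}} .$$
Lemma 6(a) says that $q_u\le D_u/\rho$. By (7),
$$D_u\le\|B_uy_u\|^2\le\frac{\rho}{\rho-1}D_u+\frac{q_u}{\rho-1}\le\frac{\rho^2+1}{\rho(\rho-1)}\,D_u. \tag{9}$$

*Lower bound.* Let $j$ be a coordinate with parent check $u$. Then $b_{uj}=t_j-\sum_vb_{vj}$, where $v$ runs over the children of $j$. Since $\mu_j+\sum_vw_{vj}\le c_{uj}$, Cauchy–Schwarz gives
$$\frac{b_{uj}^2}{c_{uj}}\le\frac{t_j^2}{\mu_j}+\sum_{v\text{ child of }j}q_v .$$
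Sum this over all coordinates of the forest other than the roots, and add $\xi\sum_u\|y_u\|^2$ to both sides. After rearranging,
$$\|z\|^2\ge\sum_{u\in S}(D_u-q_u)+\sum_{i\text{ root}}\Big(\frac{t_i^2}{\mu_i}+\sum_{v\text{ child of }i}q_v\Big).$$
At a root $i$, Cauchy–Schwarz and (7) give $\sum_vq_v\ge t_i^2/W_i\ge(\rho-1)t_i^2/\mu_i$. Therefore
$$\|z\|^2\ge\Big(1-\frac1\rho\Big)\sum_{u\in S}D_u+\rho\sum_{i\text{ root}}z_i^2 . \tag{10}$$

By (9), the first term is at least $\gamma\sum_u\|B_uy_u\|^2$. The second term gives $z_i^2\le\|z\|^2/\rho$ at the roots. Any coordinate of the forest can be chosen as a root, and $z_i=0$ at the other coordinates of $[N]$. This proves the last assertion of the lemma.

*Upper bound.* Write $z=f+g$. The vector $g$ has entries $g_j=\sum_{v\text{ child of }j}b_{vj}/\sqrt{\mu_j}$. The vector $f$ holds the slack blocks and the contribution of each coordinate's parent check.

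Each entry of $f$ comes from a single $B_uy_u$, so $\|f\|^2\le\sum_u\|B_uy_u\|^2$. By Cauchy–Schwarz, $g_j^2\le(W_j/\mu_j)\sum_{v\text{ child of }j}q_v$. With (7) and (9), this gives
$$\|g\|^2\le\frac1{\rho-1}\sum_uq_u\le\frac1{\rho(\rho-1)}\sum_u\|B_uy_u\|^2 .$$
The triangle inequality gives the constant $\Gamma$. ∎

### D. Proof of Theorem 1

Define $\theta=\theta(R)$ by (5) and (8). As $R\to0$, we have $\rho-1=\Theta(R)$ and so $\sqrt{\gamma/\Gamma}=\Theta(R^{3/2})$. As $R\to1$, we have $\rho=\Theta((1-R)^{-1/2})$ and $\sqrt{\gamma/\Gamma}=1-O(1/\rho)$. These estimates and continuity give (4).

We may assume that $\theta^r\le R/16$. Otherwise $128R^{-2}\theta^r>1$, and any nonzero codeword will do.

Consider the checks within distance $2r$ of a given check in $F$. Their incident edges form a forest, since a cycle among them would yield a cycle of length at most $4r+2$. So Lemma 7 supplies the hypothesis of Lemma 5, and
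$$\sum_{i\in[N]}\|(p(M)-P)e_i\|^2\le4\theta^{2r}N .$$
Among the coordinates provided by Lemma 6(b), there is therefore an $i$ with
$$\mu_i\le4/R,\qquad \|(p(M)-P)e_i\|\le\delta:=\frac{4\theta^r}{\sqrt R}\le\frac{\sqrt R}4 . \tag{11}$$

Since $p(0)=1$, we have $p(M)e_i=e_i-z$, where $z$ lies in the sum of the spaces $Y_u$ with $u$ within distance $2r-1$ of $i$. This has two consequences.

First, the entries of $p(M)e_i$ in $[N]$ vanish outside the set $I$ of coordinates within distance $2r$ of $i$. Second, the edges at these checks form a forest, so Lemma 7 and (6) give
$$\|p(M)e_i\|^2\ge1-\frac{2\|z\|}{\sqrt\rho}+\|z\|^2\ge1-\frac1\rho\ge\frac R4 .$$

Put $h=Pe_i$. Then $\|h\|\le1$, and (11) gives
$$h_i=\|h\|^2\ge R/16,\qquad\|h_{[N]\setminus I}\|\le\delta .$$

Now undo the scaling by setting $x_j=h_j/\sqrt{\mu_j}$ for $j\in[N]$. Every $\mu_j$ is at least 1, and $\mu_i\le4/R$. Hence
$$\|x\|\le1,\qquad x_i\ge R^{3/2}/32,\qquad\|x_{[N]\setminus I}\|\le\delta . \tag{12}$$
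Orthogonality of $h$ to $Y_u$ says that $\sum_{j\in E(u)}a_{uj}x_j$ equals $-\sqrt\xi$ times the slack block of $h$ at $u$. So this sum has norm at most $\sqrt\xi$.

None of the bounds in (12) depends on $\xi$. Let $\xi\to0$ along a sequence on which $i$ is constant and $x$ converges. The limit lies in $X$ and satisfies (12). It is $\tau$-concentrated on $I$ with
$$\tau=32R^{-3/2}\delta=128R^{-2}\theta^r .$$
This proves Theorem 1. ∎

### E. Proof of Theorem 4

No rescaling is needed here. For each vertex $v$, let $Y_v\subseteq\mathbb R^N$ be the copy of $L^\perp$ on the edges at $v$. Then $P$ is the projection onto $T(G,L)$, and $\sum_v\dim Y_v\le N/2$. Put $r=\lfloor\log n/(2\log(2d))\rfloor$. As in Corollary 3, we may assume $r\ge1$.

Let $S$ be a ball of radius $r$ in $G$. Then $|S|\le(2d)^r\le\sqrt n\le n/d$. By the expander mixing lemma [2], every nonempty $S'\subseteq S$ induces a subgraph of average degree at most $\lambda+d|S'|/n\le\lambda+1$. Repeatedly removing a vertex of least degree, we can order $S$ so that each vertex has at most $\lambda+1$ edges to later vertices of $S$.

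Split each $z_v\in Y_v$ as $z_v'+z_v''$, where $z_v''$ is its part on those edges. By hypothesis, $\|z_v''\|^2\le\|z_v\|^2/4$. The vectors $z_v'$ have disjoint supports, and so do the vectors $z_v''$. By the triangle inequality, $S$ is $(\gamma,\Gamma)$-independent with $\sqrt\gamma=(\sqrt3-1)/2$ and $\sqrt\Gamma=3/2$. Thus Lemma 5 applies with $\theta<2/3$.

Since $\operatorname{tr}P\ge N/2$, at least $N/4$ coordinates have $P_{ii}\ge1/4$. One of them satisfies $\|(p(M)-P)e_i\|^2\le8\theta^{2r}$. The vector $p(M)e_i$ has at most $(2d)^r\le\sqrt n$ nonzero entries, and $\|Pe_i\|\ge1/2$. So the codeword $Pe_i$ is $6(2/3)^r$-concentrated on at most $\sqrt n$ coordinates. The theorem follows from (3). ∎

## IV. Linear circuits with unbounded coefficients

A *linear circuit* is a directed acyclic graph in which each gate computes a real linear combination of two distinct earlier nodes. Lower bounds of order $n\log n$ for the Walsh–Hadamard transform are known when the coefficients are bounded [18] or the gates are rotations [1]. Without such restrictions, the connectivity that the transform requires can be had in linear size [21]. Because Theorem 1 allows arbitrary coefficients, it gives information about unrestricted circuits.

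*Theorem 8:* There is an absolute constant $C$ such that the following holds for all large $n$. Let $V$ be an $n\times n$ orthogonal matrix whose entries are at most $n^{-1/4}$ in absolute value. Suppose a linear circuit with $Kn$ gates computes $z\mapsto Vz$, where $K\le\sqrt{\log n}$. Then its underlying undirected graph contains at least $n/(CK^2)$ vertex-disjoint cycles of length at most $CK^2$.

In particular, a circuit of girth $g$ for the Walsh–Hadamard transform has $\Omega\big(n\min\{\sqrt g,\sqrt{\log n}\}\big)$ gates.

*Proof:* The outputs are $n$ distinct gates, so $K\ge1$. Let $\varphi(z)$ list the values of the other gates. Choose $\zeta>0$ so small that $\|\zeta\varphi(z)\|\le\|z\|$ for all $z$, and put
$$X=\{(z,\,Vz,\,\zeta\varphi(z)):z\in\mathbb R^n\}.$$
This is a code with one coordinate per node and one check of weight three per gate. Its length is $N=(K+1)n$ and its rate is $R=1/(K+1)$.

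By (4), we can choose $r=O(K^{3/2}\log(2K))=O(K^2)$ with $512R^{-2}\vartheta^r\le1/20$. For large $n$, the number $k=(36/R)^r$ is at most $n^{1/4}/2$.

We claim that no codeword is $\frac1{20}$-concentrated on $k$ coordinates. Suppose that one is. Let $y=Vz$, and let $z',y'$ be the parts of $z,y$ on those coordinates. The codeword has norm at most $\sqrt3\|z\|$, so $z\neq0$, and both $\|z-z'\|$ and $\|y-y'\|$ are at most $\|z\|/10$. Then
$$\|z\|^2=\langle Vz,y\rangle\le n^{-1/4}\|z'\|_1\|y'\|_1+\tfrac15\|z\|^2\le\big(kn^{-1/4}+\tfrac15\big)\|z\|^2<\|z\|^2,$$
a contradiction. By Corollary 2, no set of at most $RN/4=n/4$ coordinates meets all cycles of length at most $4r+2$ in the factor graph.

Take a maximal family of vertex-disjoint cycles of length at most $4r+2$ in the circuit, and let $Z$ be their vertex set. Delete from the factor graph the coordinates in $Z$, together with one input of each gate in $Z$. The checks of those gates now have degree at most one, so no remaining cycle passes through them.

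Identifying each gate's check with its coordinate turns the factor graph into the circuit graph. A remaining cycle of length at most $4r+2$ would therefore give a nonempty closed walk in the circuit, of at most that length, that repeats no edge and avoids $Z$. Such a walk contains a cycle, contrary to maximality.

So the deleted coordinates meet all the short cycles, and $2|Z|>n/4$. The family therefore has more than $n/(8(4r+2))$ cycles. ∎

The same rescaling shows what it would take to remove the hypothesis on cycles altogether. Suppose a linear-size circuit computed a linear embedding of $\ell_2^n$ into $\ell_1^{O(n)}$ with constant distortion. Scaling down its inputs and internal gates would give a code of check weight three, constant rate and constant distortion. A negative answer to the question of Section I, for all graphs and all real coefficients, would thus give a superlinear circuit lower bound for every such embedding. A positive answer with bounded check weight would, by Corollary 2, require a factor graph with linearly many disjoint cycles of bounded length.
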